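# Optimal Link Scheduling for Distributed State Estimation over Networks with a Prescribed Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under fast switching, a distributed observer behaves as it would on the averaged network. This paper asks how much better it can do when the average weight of every link is fixed and the activation times may be chosen. We treat the standard projection-based observer when its projectors commute, and a variant with modified gains for arbitrary jointly observable systems. If links are undirected at every instant, no schedule improves on the average. If the two directions of a link can be switched separately, the improvement can be exponential in the number of agents. When the same agents observe all modes, the supremum of the coupling rates is exactly a minimum cut of the averaged network. The best rate that one schedule can guarantee for every sensor placement lies between the packing number of travelling salesman tours and its Held–Karp relaxation. A linear program therefore determines this rate within a factor of 22 on every strongly connected digraph. When all average in-degrees are equal, this best guaranteed rate equals the in-degree if and only if the averaged network is a nonnegative combination of Hamiltonian cycles.

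## 1. Introduction

In distributed state estimation, each agent of a network reconstructs the state of a plant from a partial measurement and the estimates of its neighbours. In a semi-jointly observable system, some agents observe the whole state and the others observe nothing. In a jointly observable system, only the collection of all measurements need be observable, so different modes may be visible to different agents. Both problems are well understood on static networks (Mitra and Sundaram, 2018; Kim, Lee and Shim, 2020).

For switching networks, Wang, Liu and Morse (2020) treated graphs that are always strongly connected, and Liu and Huang (2022) treated neutrally stable plants over jointly connected graphs. Wang and Guay (2023) allowed both an unstable plant and graphs that are never connected. Their method selects a gain that stabilizes the observer on the averaged network and then requires fast switching. Later work avoids fast switching under other conditions (Xu et al., 2024; Chen, Liu and Huang, 2026). Under a commutation hypothesis, Koo, Lee and Shim (2026) reduced stability exactly to the decay rate of the coupling dynamics. These works do not optimize that rate over switching signals.

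The order of links has been studied for consensus. Masuda, Klemm and Eguíluz (2013) found that sequential undirected interactions are slower than their aggregate. Masuda (2016) improved the order by a greedy algorithm, and Ron, Margaliot and Branicky (2014) studied optimal switching laws through the maximum principle. For periodic population models with non-symmetric migration, Benaïm et al. (2024) analysed growth and decay induced by the coupling.

This paper starts from the averaged network of Wang and Guay and asks: *among all switching signals with a given average, which convergence rates are possible?* On a shared channel, this amounts to fixing the airtime of each link and choosing the timetable. To our knowledge, this optimum has not been characterized for directed networks. Under the assumptions of Section 2, and with directed links switched individually, we obtain three answers.

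1. For modes observed by one common set of agents, the optimal coupling rate is a minimum cut (Theorem 1). Averaging gives only an eigenvalue of a grounded Laplacian, which can be exponentially smaller.
2. When one schedule must serve every sensor placement, the optimal rate lies between a tour packing number and its Held–Karp relaxation (Theorem 2). A constant-factor formula also holds for a prescribed placement in which each mode has a single observer (Theorem 3).
3. For equal in-degrees, the rate in item 2 reaches the in-degree exactly on the travelling salesman polytope, scaled by that degree (Theorem 4).

The lower bounds use slow periodic switching and known packing theorems. The main work lies in the upper bounds, Lemmas 6 and 7, which hold at all switching speeds and without periodicity.

Section 2 formulates the problem and proves the lemmas on a scalar switched system. Section 3 applies them to the observer. Section 4 contains four examples, and Section 5 concludes.

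**Notation:** $\alpha(A)$ is the largest real part of an eigenvalue of $A$. The set of agents is $\mathcal V=\{1,\dots,N\}$ with $N\ge2$, and $\mathcal V_k=\mathcal V\setminus\{k\}$. A nonnegative matrix $f$ with zero diagonal gives weight $f_{ij}$ to the link $j\to i$, whose *tail* is $j$ and *head* is $i$. The weight entering a set $Y$ is
$$f[Y]=\sum_{i\in Y,\ j\notin Y}f_{ij}.$$
We call $f$ a *circulation* if $\sum_jf_{ij}=\sum_jf_{ji}$ for all $i$. In that case $f[Y]=f[\mathcal V\setminus Y]$. The matrix $\chi^W$ counts the uses of each link in a walk or link set $W$, and $\langle c,f\rangle=\sum c_{ij}f_{ij}$. Paths and cycles are directed and simple.

## 2. Problem Formulation and Assumptions

The plant and its measurements are
$$\dot x=Ax,\qquad y_i=C_ix,\qquad x\in\mathbb R^n,\quad i\in\mathcal V. \tag{1}$$
Let $\mathcal U_i$ be the unobservable subspace of $(C_i,A)$, and let $M_i$ be the orthogonal projector onto $\mathcal U_i$.

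A *schedule* is a bounded, piecewise constant weight matrix $a(t)$ with finitely many switches on bounded intervals. Its in-degrees are $d_i(t)=\sum_ja_{ij}(t)$ and its Laplacian is $\mathcal L(t)$. We seek the best exponential rate of the estimation error over all schedules with a prescribed average.

**Assumption 1.** $\lim_{t\to\infty}t^{-1}\int_0^ta(s)\,ds=\bar a$, where $\bar a$ is given and its graph is strongly connected.

**Assumption 2.** System (1) is jointly observable, that is, $\bigcap_i\mathcal U_i=\{0\}$.

**Assumption 3.** $M_iM_j=M_jM_i$ for all $i,j\in\mathcal V$.

**Remark 1.** Suprema over $a$ range over all schedules satisfying Assumption 1. The schedules that we construct are *serial*: they are periodic and have at most one active link at a time. The active link can have any fixed weight $w\ge\sum\bar a_{ij}$, with the spare time left idle. In particular, unit weights suffice if the $\bar a_{ij}$ are airtime shares with $\sum\bar a_{ij}\le1$.

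**Remark 2.** Assumption 3 holds for semi-jointly observable systems. It also holds if $A$ is in real Jordan form and every eigenvalue has geometric multiplicity one, since every invariant subspace is then a coordinate subspace. Remark 3 removes the assumption by changing the gains.

For $\emptyset\ne B\subsetneq\mathcal V$, let $\mathcal L_B(t)$ be the principal submatrix of $\mathcal L(t)$ indexed by $B$. Let $\lambda_B$ be the least real part of an eigenvalue of its average $\bar{\mathcal L}_B$, and define the minimum cut
$$\kappa_B=\min_{\emptyset\ne Y\subset B}\bar a[Y].$$
A set $Y$ *splits* $S\subset\mathcal V$ if $S$ meets both $Y$ and its complement. For $|S|\ge2$, define
$$h_S(\bar a)=\max\Big\{\min_{Y\text{ splits }S}f[Y]\ :\ f\text{ is a circulation},\ f\le\bar a\Big\},$$
$$\tau_S=\max\Big\{\sum_Wy_W\ :\ y\ge0,\ \sum_Wy_W\chi^W\le\bar a\Big\},$$
where $W$ ranges over the closed walks that visit all of $S$. Only the finitely many minimal matrices $\chi^W$ matter, so both are linear programs. We omit the subscript when $S=\mathcal V$, and then call the walks *tours*. The program for $h$ is the packing form of the Held–Karp relaxation. The function $h_S$ is positively homogeneous and, by compactness, upper semicontinuous.

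We use three known results. A *$B$-branching* is an acyclic link set with exactly one link entering each agent of $B$ and no other links.

**Lemma 1** (Edmonds, 1973; fractional form). There are $B$-branchings $W$ and weights $y_W\ge0$ with $\sum y_W=\kappa_B$ and $\sum y_W\chi^W\le\bar a$.

**Lemma 2.** Let the link costs $c$ be nonnegative.

1. (Traub and Vygen, 2022, improving Svensson, Tarnawski and Végh, 2020.) If a circulation $f$ on a digraph has $f[Y]\ge1$ for all nonempty proper vertex sets $Y$, then some tour costs at most $22\langle c,f\rangle$.
2. (Wolsey, 1980.) If nonnegative weights $x_e$ on an undirected graph give every cut weight at least 2, then some tour costs at most $\frac32\sum_ec_ex_e$.

**Lemma 3** (Frank, 1989; Jackson, 1988). In an Eulerian multidigraph, the links entering and leaving a vertex $v$ can be paired, and each pair $u\to v\to u'$ replaced by $u\to u'$, without changing the maximum number of link-disjoint paths between any two other vertices.

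These results give packings by a standard duality argument (compare Carr and Vempala, 2002).

**Lemma 4.** Under Assumption 1, $\tau_S\ge h_S/22$. If $\bar a$ is symmetric, then $\tau\ge2h/3$.

*Proof:* By duality, $\tau_S=\langle c,\bar a\rangle$ for some $c\ge0$ under which every closed walk through $S$ in the graph of $\bar a$ costs at least 1. Let $f$ be a cheapest circulation on this graph with $f[Y]\ge1$ for all $Y$ splitting $S$. Then $\langle c,f\rangle\le\tau_S/h_S$, and $f$ may be chosen rational.

Scale $f$ to an Eulerian multidigraph and remove the agents outside $S$ by Lemma 3. Give each new link the cost of the walk it replaces, and undo the scaling. Lemma 2 on the vertex set $S$ yields a closed walk through $S$ of cost at most $22\langle c,f\rangle$. Hence $1\le22\tau_S/h_S$.

For symmetric $\bar a$ and $S=\mathcal V$, apply part 2 of Lemma 2 with weights $2\bar a_{ij}/h$ and costs $(c_{ij}+c_{ji})/2$. The cheaper orientation of the resulting tour costs at most $\frac32\tau/h$, and this cost is at least 1. $\Box$

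Fix a gain $\gamma>0$. For $\emptyset\ne B\subsetneq\mathcal V$, let $z^B$ solve
$$\dot z_i=\gamma\sum_ja_{ij}(t)(z_j-z_i),\quad z_i(0)=1\quad(i\in B),\qquad z_i\equiv0\quad(i\notin B). \tag{2}$$
The transition matrix $\Phi_B(t)$ of $-\gamma\mathcal L_B(t)$ is nonnegative, so its $\infty$-norm is $\phi_B(t)=\max_iz_i^B(t)$. The *coupling rate* is
$$\rho_B(a)=\liminf_{t\to\infty}\frac{-\ln\phi_B(t)}{\gamma t}.$$
The constant schedule $a\equiv\bar a$ has $\rho_B=\lambda_B$.

To *fire* a link $j\to i$ with *exposure* $s$ is to activate it alone on an interval over which $\gamma\int a_{ij}=s$. A *sweep* of $B$ is a finite sequence of links with two properties: every agent of $B$ occurs as a head, and each tail is either outside $B$ or the head of an earlier link.

**Lemma 5.** Under Assumption 1:

1. $0<z_i^B\le1$ for $i\in B$, the function $\phi_B$ is nonincreasing, and $z^Y\le z^B$ for $\emptyset\ne Y\subset B$.
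2. $\rho_B(a)\le\kappa_B$.
3. Firing a sweep of $K$ links, each with exposure $s$, multiplies $\phi_B$ by at most $Ke^{-s}$.

*Proof:* Part 1 follows from the comparison principle for the cooperative system (2). The vector equal to $\exp(-\gamma\int_0^ta(s)[Y]\,ds)$ on $Y\subset B$ and zero elsewhere is a subsolution of (2), which gives part 2.

For part 3, firing $j\to i$ with $i\in B$ replaces $z_i$ by $e^{-s}z_i+(1-e^{-s})z_j$. Let $\phi$ be the maximum before the sweep. By induction, after $k$ firings every head used so far has value at most $ke^{-s}\phi$. $\Box$

The cut bound treats each $B$ separately. The next lemma limits what one schedule can do for several sets at once. Its proof extracts a circulation from the schedule by means of an auxiliary system, which in reversed time is a deterministic analogue of a closed queueing network (Gordon and Newell, 1967).

**Lemma 6.** For every schedule, every $S\subset\mathcal V$ with $|S|\ge2$ and every $t_1>0$,
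$$\max_{k\in S}\phi_{\mathcal V_k}(t_1)\ \ge\ \exp\Big(-\gamma\,h_S\Big(\int_0^{t_1}a(t)\,dt\Big)\Big). \tag{3}$$

*Proof:* Absorb $\gamma$ into $a$, fix $Q>0$, and consider
$$\dot q_i=\sum_j(f_{ij}-f_{ji}),\qquad f_{ij}(t)=a_{ij}(t)\big(1-e^{-q_i(t)}\big). \tag{4}$$
The sum of the $q_i$ is conserved. If $q\ge0$ and $q_i=0$, then $\dot q_i\le0$. Thus the backward flow from $t_1$ to $0$ maps the simplex $\{q\ge0:\sum q_i=NQ\}$ continuously into itself. By Brouwer's theorem, some solution in this simplex has $q(0)=q(t_1)$. For this solution, $F=\int_0^{t_1}f\,dt$ is a circulation with $0\le F\le\int_0^{t_1}a\,dt$.

Choose an agent $o$ with $q_o(t_1)\ge Q$. Choose a set $Y$ that splits $S$ and minimizes $F[Y]$, so that $F[Y]\le h_S(\int_0^{t_1}a\,dt)$. Since $F$ is a circulation, we may pass to the complement and assume $o\in Y$. With $z=z^Y$, define
$$G(t,\theta)=\exp\Big(-\sum_{i\in Y:\ z_i(t)<\theta}q_i(t)\Big),\qquad\Psi(t)=\int_0^1G(t,\theta)\,d\theta.$$
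We claim that
$$\dot\Psi\ge-f(t)[Y]\,\Psi. \tag{5}$$

Between switches, $z$ solves a linear equation with constant coefficients. Hence $[0,t_1]$ divides into finitely many intervals, on each of which one total order $\prec$ on $Y$ lists the $z_i$ in nondecreasing order. On such an interval, put $G_i=\exp(-\sum_{l\prec i}q_l)$. Then
$$\Psi=\sum_{i\in Y}z_iG_i(1-e^{-q_i})+\exp\Big(-\sum_{i\in Y}q_i\Big),$$
and the partial derivatives of this expression are
$$\frac{\partial\Psi}{\partial z_i}=G_i(1-e^{-q_i}),\qquad\frac{\partial\Psi}{\partial q_i}=-\int_{z_i}^1G\,d\theta.$$
Moreover, $G\ge G_i$ for $\theta<z_i$ and $G\le G_i$ for $\theta>z_i$. By (2) and (4), the link $j\to i$ contributes to $\dot\Psi$ the amount
$$\begin{aligned}
&f_{ij}\int_{z_i}^{z_j}(G_i-G)\,d\theta\ \ge0,&&i\in Y,\ j\in Y,\\
&-f_{ij}\Big(G_iz_i+\int_{z_i}^1G\,d\theta\Big)\ \ge-f_{ij}\Psi,&&i\in Y,\ j\notin Y,\\
&f_{ij}\int_{z_j}^1G\,d\theta\ \ge0,&&i\notin Y,\ j\in Y.
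\end{aligned}$$
Links with both ends outside $Y$ contribute nothing. Summation gives (5).

The function $\Psi$ is continuous and $\Psi(0)=1$, so $\Psi(t_1)\ge e^{-F[Y]}$. Also $G(t_1,\theta)\le e^{-Q}$ for $\theta>z_o(t_1)$, so $\Psi(t_1)\le z_o(t_1)+e^{-Q}$. For $k\in S\setminus Y$, Lemma 5 now gives
$$\phi_{\mathcal V_k}(t_1)\ge z_o(t_1)\ge\exp\Big(-h_S\Big(\int_0^{t_1}a\,dt\Big)\Big)-e^{-Q}.$$
Taking the maximum over $k\in S$ and letting $Q\to\infty$ proves (3). $\Box$

Let $\mathcal H$ be the convex cone generated by the matrices $\chi^{\mathcal C}$ of the Hamiltonian cycles $\mathcal C$ on $\mathcal V$.

**Lemma 7.** Let $N\ge3$, let Assumption 1 hold, and suppose that $\sum_j\bar a_{ij}=d$ for all $i$. If $\rho_{\mathcal V_r}(a)\ge d-\varepsilon$ for all $r\in\mathcal V$, then
$$\operatorname{dist}(\bar a,\mathcal H)\le K_N\,\varepsilon,$$
where $K_N$ depends only on $N$.

*Proof:* Rescale time so that $\gamma=1$, and write $z^r=z^{\mathcal V_r}$. Constants in $O(\cdot)$ depend only on $N$. All functions differentiated below are locally Lipschitz, and derivative identities hold almost everywhere. We use the fact that two such functions have equal derivatives almost everywhere on the set where they agree.

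*Step 1: link lengths.* For $i\ne r$, put $u_i^r=\ln z_i^r+\int_0^td_i$. Then $u_i^r(0)=0$ and $\dot u_i^r=\sum_ja_{ij}z_j^r/z_i^r\ge0$. Let $U=\sum_r\sum_{i\ne r}u_i^r$ and $\eta=\dot U$. The hypothesis gives
$$\limsup_{t\to\infty}U(t)/t\le N^2\varepsilon. \tag{6}$$
Give each link $j\to i$ of the complete digraph the signed length
$$g_{ij}=\min_{r\ne i,j}\ln(z_i^r/z_j^r),$$
and write $g(W)=\langle g,\chi^W\rangle$. All lengths vanish at $t=0$. They have the following properties.

(a) Every non-Hamiltonian cycle has length at most 0. Indeed, bound each $g_{ij}$ using one agent $r$ off the cycle, and the sum telescopes.

(b) $\dot g_{ij}=d_j-d_i+O(\eta)$, by the definition of $u_i^r$.

(c) $\sum_{g_{ij}\le0}a_{ij}\le\eta$. Indeed, each such link has $z_j^r/z_i^r\ge1$ for some $r\ne i,j$.

(d) At most one Hamiltonian cycle has positive length. To see this, let $\mathcal C\ne\mathcal C'$ be Hamiltonian cycles. Close each link $j\to i$ of $\mathcal C'\setminus\mathcal C$ by the path of $\mathcal C$ from $i$ to $j$, obtaining a non-Hamiltonian cycle. The sum of these cycles minus $\chi^{\mathcal C'}$ is balanced at every agent and supported on $\mathcal C$, so it equals $p\chi^{\mathcal C}$ for some $p$. Evaluation on a link of $\mathcal C\setminus\mathcal C'$ shows $p\ge0$. By (a), $g(\mathcal C')+p\,g(\mathcal C)\le0$.

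*Step 2: most of the weight lies on the positive cycle.* Let $\ell_k\ge0$ be the greatest length of a path ending at $k$, the trivial path included. Let $P_k$ be the first maximizer in a fixed enumeration, and let $s_k$ be its initial agent. By maximality, every initial segment of $P_k$ has nonnegative length.

Call $k$ *critical* if some link $j\to s_k$ has positive length. Then $j$ lies on $P_k$, since otherwise $P_k$ could be extended. This link and the segment of $P_k$ ending at $j$ form a cycle $\mathcal C$ of positive length. By (a), $\mathcal C$ is Hamiltonian, and hence $j=k$. Thus $k\to s_k$ is the only positive link entering $s_k$. Furthermore,
$$\ell_k\le g(\mathcal C),\qquad\ell_{s_k}\le g(\mathcal C). \tag{7}$$
The first inequality is immediate. For the second, follow $P_k$ from $s_k$ to the initial agent of $P_{s_k}$, and then follow $P_{s_k}$. This closed walk has length at least $\ell_{s_k}$ and fewer than $2N$ links. It decomposes into cycles, at most one of which is Hamiltonian. By (a) and (d), its length is at most $g(\mathcal C)$.

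Set $b_{ik}=a_{ik}$ if $k$ is critical and $i=s_k$, and $b_{ik}=0$ otherwise. By (c), $d_{s_k}=\sum_ib_{ik}+O(\eta)$ for every $k$. Summing (b) along $P_k$ gives
$$\dot\ell_k=d_{s_k}-d_k+O(\eta)=\sum_ib_{ik}-\sum_ja_{kj}+O(\eta). \tag{8}$$
Summing over $k$ and integrating, we obtain
$$\sum_k\ell_k(t)+\int_0^t\sum_{i,j}(a_{ij}-b_{ij})=O(U(t)), \tag{9}$$
where every term on the left is nonnegative. Put
$$\zeta=\eta+\sum_{i,j}(a_{ij}-b_{ij}),\qquad\Delta_k(b)=\sum_ib_{ik}-\sum_jb_{kj}.$$
Then $\int_0^t\zeta=O(U(t))$, and (8) becomes $\dot\ell_k=\Delta_k(b)+O(\zeta)$.

*Step 3: each cycle is used evenly.* For a Hamiltonian cycle $\mathcal C$, let $b^{\mathcal C}=b$ when $g(\mathcal C)>0$, and $b^{\mathcal C}=0$ otherwise. By Step 2 and (d), $b^{\mathcal C}$ is supported on $\mathcal C$ and $b=\sum_{\mathcal C}b^{\mathcal C}$. Define
$$\ell_k^{\mathcal C}=\min\big\{\ell_k,\ 2\max\{g(\mathcal C),0\}\big\}.$$
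We claim that
$$\dot\ell_k^{\mathcal C}=\Delta_k(b^{\mathcal C})+O(\zeta). \tag{10}$$
There are three cases.

- Where $g(\mathcal C)\le0$, both $\ell_k^{\mathcal C}$ and $b^{\mathcal C}$ vanish.
- Where $\ell_k<2g(\mathcal C)$, we have $\ell_k^{\mathcal C}=\ell_k$ and $b^{\mathcal C}=b$, so Step 2 applies.
- Where $0<2g(\mathcal C)\le\ell_k$, no link carrying $b$ meets $k$, by (7). Also $\dot\ell_k^{\mathcal C}=2\dot g(\mathcal C)=O(\eta)$, by (b).

Since $0\le\ell_k^{\mathcal C}\le\ell_k$, integration of (10) and the bound (9) give $\Delta_k(\int_0^tb^{\mathcal C})=O(U(t))$ for all $k$. The entries of $\int_0^tb^{\mathcal C}$ along $\mathcal C$ therefore differ by $O(U(t))$. Together with (9), this shows that $\int_0^ta$ is within $O(U(t))$ of $\mathcal H$. Divide by $t$ and apply (6). $\Box$

## 3. Main Results

### 3.1 Distributed Observer and Its Convergence Rate

We use the observer studied by Kim, Lee and Shim (2020) and by Wang and Guay (2023):
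$$\dot{\hat x}_i=A\hat x_i+L_i(C_i\hat x_i-y_i)+\gamma M_i\sum_ja_{ij}(t)(\hat x_j-\hat x_i). \tag{11}$$
Let the columns of $V_{oi}$ be an orthonormal basis of $\mathcal U_i^\perp$. The gain $L_i$ has range in $\mathcal U_i^\perp$ and makes $V_{oi}^T(A+L_iC_i)V_{oi}$ Hurwitz. Let $\beta>0$ be the smallest decay rate of these local matrices. It can be made arbitrarily large.

If $\Phi(t)$ is the transition matrix of the errors $e_i=\hat x_i-x$, the *convergence rate* is
$$R(a)=\liminf_{t\to\infty}\big(-t^{-1}\ln\|\Phi(t)\|\big).$$
Under Assumption 3, $\mathbb R^n$ is the orthogonal sum of the subspaces
$$E_B=\bigcap_{i\in B}\mathcal U_i\ \cap\ \bigcap_{i\notin B}\mathcal U_i^\perp,\qquad B\subset\mathcal V,$$
and $E_{\mathcal V}=\{0\}$ by Assumption 2. Call a nonempty $B$ a *blind set* if $E_B\ne\{0\}$, and let $\mathcal B$ be the family of blind sets. Let $A_B$ be the compression of $A$ to $E_B$, and put $\alpha_B=\alpha(A_B)$.

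**Lemma 8.** Under Assumptions 2 and 3, $\alpha_B\le\alpha(A)$ for $B\in\mathcal B$, and
$$R(a)\le\min\Big\{\beta,\ \min_{B\in\mathcal B}\big(\gamma\rho_B(a)-\alpha_B\big)\Big\}, \tag{12}$$
with equality for periodic schedules.

*Proof:* The vectors $V_{oi}^Te_i$ obey the autonomous local equations. On the invariant subspace where they vanish,
$$\dot e_i=Ae_i+\gamma M_i\sum_ja_{ij}(e_j-e_i),\qquad e_i\in\bigoplus_{B\ni i}E_B.$$
Each subspace $\bigcap_{i\in B}\mathcal U_i=\bigoplus_{B'\supset B}E_{B'}$ is $A$-invariant. Ordering the sets $B$ by size therefore makes both $A$ and this system block triangular. The diagonal blocks of $A$ are the $A_B$. Those of the system are $I\otimes A_B-\gamma\mathcal L_B(t)\otimes I$, with transition matrices $\Phi_B(t)\otimes e^{A_Bt}$. This proves both inequalities.

For a periodic schedule, $R(a)$ is determined by the spectral radius of the transition matrix over one period. This is the largest spectral radius of its diagonal blocks, so equality holds. $\Box$

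Koo, Lee and Shim (2026) obtained a similar separation under the different hypothesis $AM_i=M_iA$.

**Remark 3.** For any jointly observable system, one can instead use the sequential decomposition of Mitra and Sundaram (2018). Put
$$\mathcal W_0=\mathbb R^n,\qquad\mathcal W_k=\mathcal W_{k-1}\cap\mathcal U_k,\qquad\mathcal F_k=\mathcal W_{k-1}\cap\mathcal W_k^\perp.$$
With respect to $\bigoplus_k\mathcal F_k$, the matrix $A$ is block lower triangular, $C_k$ vanishes on $\mathcal F_l$ for $l>k$, and $(C_k|_{\mathcal F_k},A_{kk})$ is observable. Replace $M_k$ by the projector onto $\mathcal F_k^\perp$, and let $L_k$ have range in $\mathcal F_k$ and stabilize this pair. The error system is again block triangular. Its diagonal blocks are the local observer matrices and $I\otimes A_{kk}-\gamma\mathcal L_{\mathcal V_k}(t)\otimes I$. Hence Lemma 8 holds with $\mathcal B=\{\mathcal V_k:\mathcal F_k\ne\{0\}\}$. The theorems below use Assumption 3 only through that lemma, so they hold for these gains without it.

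### 3.2 One Blind Set

**Theorem 1.** Let Assumptions 1–3 hold, let $\emptyset\ne B\subsetneq\mathcal V$, and let $m$ be the number of links of $\bar a$.

1. $\sup_a\rho_B(a)=\kappa_B$. For every $T>0$, some serial schedule of period $T$ satisfies
$$\rho_B(a)\ge\kappa_B-\frac{m\ln N}{\gamma T}.$$
2. If $\mathcal B=\{B\}$, then $\sup_aR(a)=\min\{\beta,\gamma\kappa_B-\alpha_B\}$. If $B$ is the only blind set with $\alpha_B\ge0$, then some schedule has $R(a)>0$ if and only if $\gamma\kappa_B>\alpha_B$.
3. If $a(t)$ is symmetric for all $t$, then $\rho_B(a)\le\lambda_B$.

*Proof:* The upper bound in part 1 is in Lemma 5. For the lower bound, take a basic optimal solution of the packing program in Lemma 1. It uses at most $m$ branchings. Each is a sweep of $B$ when its links are listed in order of distance from $\mathcal V\setminus B$.

In each period, fire the branchings in turn, giving every link of $W$ the exposure $\gamma y_WT$. Then fire each link with the unused part of its exposure $\gamma\bar a_{ij}T$. The average is $\bar a$. By Lemma 5, each period multiplies $\phi_B$ by at most $N^me^{-\gamma\kappa_BT}$. This proves part 1. Part 2 follows from Lemma 8 and the nonnegativity of all coupling rates.

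For part 3, let $v$ be a unit eigenvector of the symmetric matrix $\bar{\mathcal L}_B$ for $\lambda_B$, and write $z=z^B$. The inequality $v_i^2z_j/z_i+v_j^2z_i/z_j\ge2v_iv_j$ gives
$$\frac{d}{dt}\sum_{i\in B}v_i^2\ln z_i\ge-\gamma\,v^T\mathcal L_B(t)v.$$
The sum being differentiated is at most $\ln\phi_B$. Integration completes the proof. $\Box$

Part 3 is a discrete form of a known averaging inequality (Hutson, Shen and Vickers, 2001). It shows that any improvement over the average requires weights that are asymmetric at some times.

### 3.3 Several Blind Sets

For $S\subset\mathcal V$ with $|S|\ge2$, define
$$\Lambda_S=\sup_a\min_{k\in S}\rho_{\mathcal V_k}(a),\qquad\Lambda=\Lambda_{\mathcal V}.$$
Rescaling time shows that these numbers do not depend on $\gamma$. By Lemma 5, $\Lambda=\sup_a\min_B\rho_B(a)$. Thus $\Lambda$ is the best coupling rate that one schedule can guarantee for every sensor placement.

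**Theorem 2.** Under Assumption 1,
$$\frac h{22}\ \le\ \tau\ \le\ \Lambda\ \le\ h. \tag{13}$$
If $\bar a$ is a circulation, then $h$ is its minimum cut. If $\bar a$ is symmetric, the constant 22 can be replaced by $3/2$.

For every $\varepsilon>0$, there is a serial schedule, depending only on $\bar a$, $\gamma$ and $\varepsilon$, such that
$$R(a)\ge\min\{\beta,\ \gamma(\tau-\varepsilon)-\alpha(A)\}$$
for all systems satisfying Assumptions 2 and 3. If every $\mathcal V_k$ is a blind set of such a system, then every schedule with average $\bar a$ has $R(a)\le\gamma h-\min_k\alpha_{\mathcal V_k}$.

*Proof:* Take logarithms in (3), divide by $\gamma t_1$, and let $t_1\to\infty$. Homogeneity and upper semicontinuity give
$$\Lambda_S\le h_S(\bar a). \tag{14}$$

For the lower bound, take an optimal packing of tours $W$, and let $K_W$ be the number of links of $W$. Fix an integer $p\ge2$. In each period, traverse each tour $p$ times in succession, firing every step with exposure $\gamma y_WT/p$. Then spend the unused exposures.

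For any agent $k$, the $p$ laps of $W$ contain $p-1$ consecutive full laps starting at $k$. Each of these is a sweep of $\mathcal V_k$. By Lemma 5, for all $k$ simultaneously,
$$\rho_{\mathcal V_k}(a)\ge\Big(1-\frac1p\Big)\tau-\frac{p-1}{\gamma T}\sum_W\ln K_W.$$
Choosing first $p$ and then $T$ large gives $\Lambda\ge\tau$.

The constants 22 and $3/2$ come from Lemma 4. If $\bar a$ is a circulation, then $f=\bar a$ is optimal in the definition of $h$. The bounds on $R(a)$ follow from Lemma 8. $\Box$

The next theorem covers a prescribed set $S$ of sensors whose modes have one observer each, with all other agents acting as relays. With the gains of Remark 3, every jointly observable system falls under this theorem or under Theorem 1.

**Theorem 3.** Let Assumption 1 hold, let $|S|\ge2$, fix $k_0\in S$, and put $\mu=\min\{h_S,\kappa_{\mathcal V_{k_0}}\}$. Then
$$\mu/23\le\Lambda_S\le\mu.$$
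If Assumptions 2 and 3 also hold and $\mathcal B=\{\mathcal V_k:k\in S\}$, then
$$\min\Big\{\beta,\ \frac{\gamma\mu}{23}-\max_{B\in\mathcal B}\alpha_B\Big\}\le\sup_aR(a)\le\gamma\mu-\min_{B\in\mathcal B}\alpha_B.$$

*Proof:* The bound $\Lambda_S\le\mu$ follows from (14) and Lemma 5. By Lemma 4, closed walks through $S$ of total weight $\mu/23$ can be packed into $\frac{22}{23}\bar a$. By Lemma 1, $\mathcal V_{k_0}$-branchings of the same total weight can be packed into $\frac1{23}\bar a$. Subdivide the weights so that each walk is paired with a branching of equal weight $y$.

For each pair, fire the walk from $k_0$ back to $k_0$ and then the branching outwards from $k_0$, all with exposure $\gamma yT$. For every $k\in S$, the part of this sequence that follows a visit of the walk to $k$ is a sweep of $\mathcal V_k$. Complete the period with the unused exposures. Lemma 5 gives $\rho_{\mathcal V_k}(a)\ge\mu/23-O(1/T)$ for all $k\in S$, and Lemma 8 gives the bounds on $R(a)$. $\Box$

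**Theorem 4.** Let $N\ge3$, let Assumption 1 hold, and suppose that all in-degrees of $\bar a$ equal $d$. Then $\Lambda\le d$, with equality if and only if $\bar a/d$ is a convex combination of Hamiltonian cycles.

*Proof:* Singleton cuts give $\Lambda\le d$. If $\bar a/d$ is such a combination, then $\tau\ge d$, so $\Lambda=d$ by (13). Conversely, if $\Lambda=d$, Lemma 7 applies for every $\varepsilon>0$. The cone $\mathcal H$ is closed, so $\bar a\in\mathcal H$. Comparing in-degrees shows that the coefficients sum to $d$. $\Box$

**Remark 4.** A polynomial membership test for the convex hull of Hamiltonian cycles would allow linear optimization over it in polynomial time (Grötschel, Lovász and Schrijver, 1988, Section 4.3). Hence no polynomial algorithm decides whether $\Lambda=d$ for rational $\bar a$, unless P = NP.

## 4. Numerical Examples

All values in this section come from closed-form calculations.

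### 4.1 Example 1: Toy example

Three agents lie on a line, and only agent 1 measures the plant $\dot x=x$. Each of the four links is active, with unit weight, for a quarter of the period. For $B=\{2,3\}$, we have $\lambda_B=(3-\sqrt5)/8$ and $\kappa_B=1/4$. The averaged observer converges only for $\gamma>1/\lambda_B\approx10.47$. By Theorem 1, a convergent schedule exists exactly when $\gamma>4$.

Put $c=e^{-\gamma T/4}$. For both orders below, the one-period transition matrix of (2) has determinant $c^3$. The last column is for $\gamma=8$, $T=1$ and $\beta\ge1$.

| Schedule | Trace | $R(a)$ |
|---|---|---|
| $1\to2,\ 2\to3,\ 3\to2,\ 2\to1$ | $c(2-c+c^2)$ | $0.408$ |
| Averaged network | not needed | $-0.236$ |
| $1\to2,\ 3\to2,\ 2\to3,\ 2\to1$ | $1-c+2c^2$ | $-0.893$ |

With the first order, the observer converges at $T=1$ and diverges under sufficiently fast switching. With the second order, the spectral radius tends to 1 as $\gamma\to\infty$, so every fixed period fails at high gain. The period bound in Theorem 1 of Wang and Guay (2023) must therefore be read as depending on $\gamma$, as it does in their proof.

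### 4.2 Example 2: Application to a vehicle platoon

Consider a chain of $N$ vehicles in which every link has average weight $w$. The tour to the last vehicle and back gives $\tau=\Lambda=h=w$. For a mode observed only by vehicle 1, the averaged network has
$$\lambda_{\mathcal V_1}=4w\sin^2\frac{\pi}{4N-2}.$$
For $N=20$, scheduling improves the coupling rate by a factor of about 154.

Now give the links pointing towards vehicle 1 the weight $2w$. We still have $\Lambda=w$. The matrix $\bar{\mathcal L}_{\mathcal V_1}$ is self-adjoint for the weights $2^{i-2}$, $i=2,\dots,N$. The Rayleigh quotient of the constant vector gives $\lambda_{\mathcal V_1}\le w/(2^{N-1}-1)$, so the improvement is exponential in $N$.

### 4.3 Example 3: Application to sensors sharing a backbone link

Each of $p$ sensors transmits to a collector. The collector transmits to a broadcaster, which transmits to every sensor. All average weights equal $w$. Then $\kappa_{\mathcal V_k}=w$ for every $k$, so any one mode can be served at a rate arbitrarily close to $w$.

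A circulation below $\bar a$ carries a total of at most $w$ through the sensors, so $h\le w/p$. The tour that visits the sensors in turn gives $\tau\ge w/p$. Hence $\Lambda=w/p$, and the cut bound overestimates the rate by the factor $N-2$.

### 4.4 Example 4: A network on which both bounds are strict

Place 44 agents on the torus $\mathbb Z_4\times\mathbb Z_{11}$. Give the ring links $(i,j)\to(i+1,j)$ weight $3/4$ and the column links $(i,j)\to(i,j+1)$ weight $1/4$. Cycles and tours in such graphs were studied by Penn and Witte (1983) and by Gallian and Witte (1987). We verify the facts needed here directly.

A nonempty proper set that splits no ring splits all four columns. A set that splits exactly one ring also splits a column. Every cut therefore has weight at least 1, and $h=d=1$.

A tour with winding numbers $p,q\ge1$ has $4p+11q$ links. This number is never 44, so $\Lambda<1$ by Theorem 4. It equals 45 only for $p=q=3$. Such a tour would consist of two cycles meeting in one agent. Their winding vectors $(p_1,q_1)$ and $(3-p_1,3-q_1)$ would be primitive, with intersection number $3|p_1-q_1|\le1$. Both would then equal $(1,1)$, which is impossible. Every tour thus has at least 46 links, and $\tau\le44/46$.

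Next, pass through the rings in turn, taking three steps in each of ten rings and two in the remaining one. This is a cycle that misses one agent. Add the ring link entering that agent. The 44 translates of this link set, each with weight $1/44$, sum to $\bar a$. Schedule them as in Theorem 2, firing the added link whenever the lap reaches its tail. Each agent lies on 43 of the 44 cycles, so
$$\tau\le\frac{22}{23}<\frac{43}{44}\le\Lambda<1=h.$$

## 5. Conclusion

For the observer (11) with commuting projectors, or with the gains of Remark 3, no undirected schedule outperforms its averaged network. Schedules that switch directed links individually can be much faster. Their optimal coupling rate is a minimum cut for one blind set. The optimal rate guaranteed over all sensor placements is within a factor of 22 of the Held–Karp value. For equal in-degrees, it reaches the degree exactly for combinations of Hamiltonian cycles.

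These rates are asymptotic, and the long periods used to approach them allow large errors within a period when the plant is unstable. We have not found an exact formula for $\Lambda$ on every network. We also leave open the optimal rate for an arbitrary prescribed family of blind sets, and for the original gains when the projectors do not commute.

## References

Benaïm, M., Lobry, C., Sari, T. and Strickler, É. (2024). Dispersal-induced growth or decay in a time-periodic environment. arXiv:2407.07553.

Carr, R. and Vempala, S. (2002). Randomized metarounding. *Random Structures & Algorithms*, 20, 343–352.

Chen, Y., Liu, T. and Huang, J. (2026). Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems. arXiv:2602.07975.

Edmonds, J. (1973). Edge-disjoint branchings. In *Combinatorial Algorithms*, 91–96. Algorithmics Press.

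Frank, A. (1989). On connectivity properties of Eulerian digraphs. *Annals of Discrete Mathematics*, 41, 179–194.

Gallian, J. A. and Witte, D. (1987). When the Cartesian product of two directed cycles is hyperhamiltonian. *Journal of Graph Theory*, 11, 21–24.

Gordon, W. J. and Newell, G. F. (1967). Closed queuing systems with exponential servers. *Operations Research*, 15, 254–265.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hutson, V., Shen, W. and Vickers, G. T. (2001). Estimates for the principal spectrum point for certain time-dependent parabolic operators. *Proceedings of the AMS*, 129, 1669–1679.

Jackson, B. (1988). Some remarks on arc-connectivity, vertex splitting, and orientation in graphs and digraphs. *Journal of Graph Theory*, 12, 429–436.

Kim, T., Lee, C. and Shim, H. (2020). Completely decentralized design of distributed observer for linear systems. *IEEE Transactions on Automatic Control*, 65, 4664–4678.

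Koo, S., Lee, J. G. and Shim, H. (2026). On stability of a distributed observer over switching networks: The case of commutative coupling. arXiv:2609.26065.

Liu, T. and Huang, J. (2022). Distributed exponential state estimation of linear systems over jointly connected switching networks. arXiv:2205.00218.

Masuda, N. (2016). Accelerating coordination in temporal networks by engineering the link order. *Scientific Reports*, 6, 22105.

Masuda, N., Klemm, K. and Eguíluz, V. M. (2013). Temporal networks: Slowing down diffusion by long lasting interactions. *Physical Review Letters*, 111, 188701.

Mitra, A. and Sundaram, S. (2018). Distributed observers for LTI systems. *IEEE Transactions on Automatic Control*, 63, 3689–3704.

Penn, L. E. and Witte, D. (1983). When the Cartesian product of two directed cycles is hypohamiltonian. *Journal of Graph Theory*, 7, 441–443.

Ron, O., Margaliot, M. and Branicky, M. S. (2014). Switching between linear consensus protocols: A variational approach. arXiv:1407.2399.

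Svensson, O., Tarnawski, J. and Végh, L. A. (2020). A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM*, 67(6).

Traub, V. and Vygen, J. (2022). An improved approximation algorithm for the asymmetric traveling salesman problem. *SIAM Journal on Computing*, 51, 139–173. arXiv:1912.00670.

Wang, L., Liu, J. and Morse, A. S. (2020). A distributed observer for a continuous-time linear system with time-varying network. arXiv:2003.02134.

Wang, S. and Guay, M. (2023). Distributed state estimation for jointly observable linear systems over time-varying networks. arXiv:2302.12161.

Wolsey, L. A. (1980). Heuristic analysis, linear programming and branch and bound. *Mathematical Programming Study*, 13, 121–134.

Xu, H., Liu, S., Wang, B. and Wang, J. (2024). Distributed observer design over directed switching topologies. arXiv:2402.07727.
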